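# The Complexity of Reachability in DC Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehmann, Grastien and Van Hentenryck proved that finding a feasible switching of a Linear DC network is NP-hard on two relaxations of trees: cacti and level trees. We ask whether a given feasible switching can be *reached* from another. Each step either switches one line at fixed dispatch or changes the dispatch, and no limit may be violated on the way. This question separates the two classes. On cacti it is decidable in polynomial time, although a shortest transition can need exponentially many switchings. On 1-level trees and on ladders it is PSPACE-complete, with one generator, fixed demands and data written in binary. On a minor-closed class of graphs it is polynomial if the blocks have bounded cycle rank, and NP-hard otherwise.

## 1 Introduction

A solution of a switching problem tells an operator where the grid should be, but not how to get there. We study the *reachability problem* (REACH) in the Linear DC model: given two feasible states, can one be turned into the other by single line switchings and redispatches, through feasible states only?

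The static problems are well studied. Lehmann, Grastien and Van Hentenryck [LGV14] show NP-hardness on cacti, on 2-level trees and on planar networks of maximum degree 3. Kocuk et al. [KJD+16] add series-parallel networks with one generator and one load, and Grastien et al. [GRW+18] give a 2-approximation of the maximum switching flow on cacti. The level trees of [LGV14] model a grid that is restored line by line after a disaster. This suggests asking about the order of operations on the same classes.

Transitions have so far been treated by mixed-integer programming. Han, Hill and Song [HHS22] keep the dispatch fixed. Morsy et al. [MSAC26] interleave switching and redispatch, one action per step, and we adopt their rule. They note that a target may be unreachable and leave reachability aside. The power supply reconfiguration problem of Ito et al. [IDH+11] is PSPACE-complete, but it is an assignment problem without phase angles. To our knowledge the complexity of REACH has not been determined on any class of meshed networks.

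Our main result is a polynomial algorithm for cacti, and more generally for networks whose blocks have bounded cycle rank. It works although feasibility is NP-hard there and transitions can be exponentially long. The reason is that the two sides of a cut bus exchange a single real number, so the mountain climbing theorem lets one side follow the other.

Level trees behave differently. With a single level, REACH is already PSPACE-complete. Two further reductions show that, unless P = NP, the algorithm covers every minor-closed class on which REACH is polynomial. Table 1 lists the results.

| graph structure | generators | result for REACH | reference |
|---|---|---|---|
| cacti; bounded block rank | any number | polynomial | Theorem 1 |
| cacti of degree ≤ 3, $9n+2$ buses | $2n+2$ | can need $3^n-1$ switchings | Theorem 2 |
| 1-level trees | 1 | PSPACE-complete | Theorem 3 |
| ladders (planar, degree ≤ 3) | 1 | PSPACE-complete | Corollary 1 |
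| any minor-closed class of unbounded block rank | 1 | NP-hard | Theorem 4 |

*Table 1: Overview of the results.*

## 2 Definitions

This section fixes the network model and states the problem.

### 2.1 Networks and States

An *LDC network* is a simple graph of buses and lines, which we may assume connected. We write $[ij]_s^b$ for a line with capacity $s>0$ and susceptance $b>0$, and call $1/b$ its *resistance*. Bus $i$ has demand bounds $0\le\underline L_i\le\overline L_i$ and a generation bound $\overline G_i\ge0$. Its *injection* $q_i$, generation minus load, ranges over $Q_i=[-\overline L_i,\overline G_i-\underline L_i]$.

**Definition 1.** A *state* is a pair $(E',q)$, where $E'$ is a set of open (switched off) lines and $q_i\in Q_i$ for all $i$, with the following property. There are phase angles $\theta$ such that the flows $p_{ij}=b(\theta_j-\theta_i)$ on the closed lines $[ij]_s^b$ satisfy $|p_{ij}|\le s$, and $\sum_jp_{ij}=q_i$ at every bus.

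These are the feasible solutions of [LGV14]. The flows of a state are unique. Its *islands* are the components formed by the closed lines.

### 2.2 The Reachability Problem

**Definition 2.** A *redispatch* joins two states with the same $E'$. A *switching* joins two states with the same $q$ whose sets $E'$ differ in one line. A *transition* is a sequence of such steps. REACH asks whether two given states are joined by a transition.

By convexity, a redispatch can be carried out gradually. The dispatch cannot jump at the instant of a switching, and the proof of Theorem 1 relies on this.

### 2.3 Conventions

All data are rational and written in binary. Demand and generation bounds that are not mentioned are $0$.

A *block* is a maximal 2-connected subgraph or a bridge. Its *cycle rank* is its number of lines minus its number of buses plus one. The *block rank* of a network is the largest cycle rank of a block. Cacti are the networks of block rank at most 1.

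We use a standard consequence of the maximum principle. Suppose that $\delta$ units are sent between two buses joined by a closed path of resistance $\rho$. Then every flow changes by at most $\delta$, and every angle difference by at most $\delta\rho$.

## 3 Basic Properties

We first give a general upper bound, and show that many islands are never needed.

**Lemma 1.** REACH is in PSPACE.

*Proof.* States with the same $E'$ are one step apart. So it suffices to guess the sets $E'$ one after the other, checking by linear programming that consecutive sets admit a common $q$. Savitch's theorem applies. ∎

**Lemma 2.** Every state has a transition, computable in polynomial time, to a state with one island and the same $q$. If two states with one island are joined by a transition, then they are joined by one whose states have at most two islands.

*Proof.* A *completion* of a state is a set of open lines that forms a spanning tree once the islands are contracted. Closing any part of a completion gives a state with the same flows, since the angles of each island can be shifted. This proves the first claim.

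Any two completions of a state are linked by spanning tree exchanges. An exchange opens one line and then closes another, so it passes through a state with two islands.

It remains to complete both ends of a step compatibly. For a redispatch, or for closing a line inside an island, use the same completion at both ends. Suppose the step closes a line $e$ between two islands, and $F$ completes the new state. Then $F\cup\{e\}$ completes the old state, and the two completed states coincide. ∎

## 4 Cacti Networks

This section gives the algorithm and shows that the transitions it detects can be exponentially long. We begin with an abstraction that keeps only the tree of blocks and convexity.

### 4.1 Tree Systems

**Definition 3.** A *tree system* consists of:

- a tree, with one real variable $z_e$ for each edge $e$;
- for each node $u$, finitely many private variables, which together with the variables of the edges at $u$ form the vector $z_u$;
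- for each node $u$, a finite graph whose vertices are called *modes*, and for each mode $k$ a polytope $P_k$ in the space of $z_u$.

A *configuration* gives each node a mode $k_u$ and each variable a value, such that $z_u\in P_{k_u}$ for all $u$. Its *view* at $u$ is $(k_u,z_u)$. There are two kinds of move between configurations. A *slide* keeps all modes. A *flip* keeps all values and replaces one mode by an adjacent one. A *component* is a class of configurations connected by moves. It is *full* if every mode of every node occurs in it.

A component is a finite union of polytopes linked by flips. Hence the values that a variable takes on it form a compact interval.

The next lemma is a form of the mountain climbing theorem [Whi66, GPY89], with its classical parity proof.

**Lemma 3.** Let $X$ and $Y$ be components of two tree systems. Let each system have a distinguished variable, the *height*, whose range is $[a,b]$ on both $X$ and $Y$. Consider the pairs $(x,y)\in X\times Y$ of equal height. A *joint move* is a simultaneous slide, or a flip on one side. Then all pairs of height $a$ or $b$ lie in one class under joint moves, and this class projects onto $X$ and onto $Y$.

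*Proof.* If $a=b$, each side can move while the other waits. So let $a<b$, and take any two walks, in $X$ and in $Y$, from height $a$ to height $b$. List the heights occurring in either walk. By convexity we can subdivide slides so that every move joins equal or consecutive heights of the list. Call a maximal subwalk of constant height a *plateau*, and number the plateaus along each walk.

Form a graph whose vertices are the pairs $(i,j)$ of plateaus of equal height. Two vertices are adjacent if both indices differ by exactly one. Suppose plateau $i$ has $u$ higher and $d$ lower neighbours in its walk, and plateau $j$ has $u'$ and $d'$. Then $(i,j)$ has degree $uu'+dd'$.

- If both plateaus are inner, then $u+d=u'+d'=2$, so the degree is even.
- If exactly one is inner, the height is $a$ or $b$, and the degree is 2.
- The pair of first plateaus and the pair of last plateaus have degree 1.

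So a path joins the first pair to the last, and it meets every plateau of both walks. Each of its edges is a simultaneous slide, and within a pair of plateaus each side can move alone. Thus joint moves connect the starts of the walks to their ends, and visit every configuration of either walk.

The walks can start anywhere at height $a$, end anywhere at height $b$, and pass through any prescribed configuration. The lemma follows. ∎

The following lemma is the heart of the algorithm. Once every mode has been reached, anything that is feasible at a single node can also be reached.

**Lemma 4.** A tree system has at most one full component. If $C$ is a full component, then every view of every configuration of the system occurs in $C$.

*Proof.* We use induction on the number of nodes. With one node, each polytope lies in one component, so a full component contains all configurations.

Otherwise let $u$ be a leaf, let $e=uv$ be its edge, and call $z_e$ the height. Cutting $e$ gives a system $A$ on $u$ and a system $B$ on the other nodes, each with $z_e$ as a private variable. The configurations of the whole system are the pairs of equal height, and its moves are the joint moves. Write $A_J$ and $B_J$ for the two systems with the height restricted to an interval $J$.

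Let $[a,b]$ be the range of the height on $C$. The projections of $C$ lie in components $X$ of $A_{[a,b]}$ and $Y$ of $B_{[a,b]}$. Both are full and have height range $[a,b]$. By induction they are the only full components of these systems and contain all their views. In particular, $X$ is all of $A_{[a,b]}$.

Since $C$ contains a pair of height $a$, it is the class given by Lemma 3. So $C$ projects onto $X$ and $Y$, and contains all their pairs of height $a$ or $b$.

It now suffices to show that *every* configuration of the system has its height in $[a,b]$. Then all views occur in $C$. Moreover $[a,b]$ is then determined by the system, and hence so are $X$, $Y$ and $C$.

The one-node system $A$ has a full component, so it is connected. Let $I\supseteq[a,b]$ be its height range. We claim that $Y$ is a component of $B_I$. If not, a slide in $B_I$ leads from some $y\in Y$ to a height outside $[a,b]$, say above $b$. By convexity we may take $y$ of height $b$. Now $A$ is connected and also reaches above $b$, so it has a slide from some $x$ of height $b$ to a greater height. We have $x\in X$, and therefore $(x,y)\in C$. Following both slides a short way raises the height above $b$ within $C$, a contradiction.

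So $Y$ is a full component of $B_I$. By induction it contains all views of $B_I$ at $v$, and hence all heights of $B_I$ lie in $[a,b]$. Every configuration of the whole system projects into $B_I$, which completes the proof. ∎

### 4.2 The Algorithm

**Lemma 5.** Let the mode graphs of a tree system be given explicitly, and its polytopes by rational inequalities. In polynomial time one can decide whether two configurations lie in the same component, and compute the range of any variable on the component of a given configuration.

*Proof.* For a set $K$ of modes, let $S_K$ be the system restricted to $K$. Given a configuration $c$, start with the set $K$ of its modes, and repeat the following step as long as possible.

> Find adjacent modes $k\in K$ and $k'\notin K$ of a node $u$ such that *some* configuration of $S_K$ has $k_u=k$ and $z_u\in P_{k'}$. Add $k'$ to $K$.

The component of $c$ in $S_K$ is always full. This is clear at the start. In a step, Lemma 4 shows that the view $(k,z_u)$ occurs in that component, so the flip to $k'$ can be reached from $c$.

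At the end no move leaves $S_K$. The component of $c$ is then the full component of $S_K$, and $K$ is the set of modes occurring in it. By the uniqueness in Lemma 4, two configurations lie in the same component if and only if they produce the same $K$.

To carry out a step we use the usual propagation along a tree [Fre82]. For an edge $uv$, let $I_{v\to u}$ be the set of values of $z_{uv}$ over all configurations of the part of $S_K$ on the side of $v$. This part has a full component, which contains the projection of the full component of $S_K$. By Lemma 4, $I_{v\to u}$ is therefore a *single interval*.

Its endpoints are the extreme values of $z_{uv}$ over the polytopes
$$P_k\cap\{z_{vw}\in I_{w\to v}\text{ for all neighbours }w\ne u\text{ of }v\},$$
where $k\in K$ is a mode of $v$. So linear programming yields all the intervals, smaller parts first. Each endpoint has polynomial length, because it is also the optimum of a linear program made of input inequalities only (fix the modes at an extreme configuration).

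The step applies to $k,k'$ exactly if $P_k\cap P_{k'}$ has a point with $z_{uv}\in I_{v\to u}$ for all neighbours $v$ of $u$. This is one more linear program. There is at most one step per mode. Finally, by Lemma 4 the range of a variable on the component equals its range on $S_K$, which is computed in the same way. ∎

**Theorem 1.** On instances of size $N$ and block rank $r$, REACH can be decided in time $N^{O(r+1)}$. The range of the injection at any bus, over all states reachable from a given state, can be computed in the same time. In particular, both tasks are polynomial on cacti.

*Proof.* Opening $r+2$ lines of a block splits it into at least three pieces, which lie in different islands. By Lemma 2 we may therefore restrict attention to states with at most $r+1$ open lines per block.

Take the tree whose nodes are the buses and the blocks, with an edge whenever a bus $i$ lies in a block $B$. Its variable $z_{iB}$ is the power that $i$ sends into $B$.

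- A bus has the private variable $q_i$ and one mode. Its polytope is given by $q_i=\sum_Bz_{iB}\in Q_i$, with each $|z_{iB}|$ at most the total line capacity.
- The modes of a block are its sets of at most $r+1$ lines. Two are adjacent if they differ in one line. The polytope $P_k$ consists of the injections that the block can carry with the lines $k$ open. Flows are linear in balanced injections, so Gaussian elimination yields its inequalities.

Since the blocks form a tree, their angles can be shifted to agree at the cut buses. Also, $z_{iB}$ is the sum of $q$ over the buses on $i$'s side of the edge $iB$, so it is determined by $q$. Hence configurations correspond to states, slides to redispatches, and flips to switchings. Lemma 5 applies. ∎

If islanding is forbidden, the same algorithm works after deleting the modes that disconnect a block.

### 4.3 Long Transitions

The algorithm does not list a transition, and no polynomial algorithm could. The gadget that shows this borrows a device from the choice network of [LGV14]: a demand equal to the total capacity of its two lines keeps both closed and congested.

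**Definition 4.** The *zigzag network* consists of two cycles and a bridge:
$$[uv]^1,\ [va]^2,\ [aw]^2,\ [wl]_5^1,\ [ul]_4^4;\qquad [gc]^2,\ [gd]^3,\ [cl']_3^3,\ [dl']_6^2;\qquad [cv]^1.$$
Omitted capacities are 20. The demands are fixed at 2 for $a$, and at 9 for $l$ and $l'$. The buses $w$ and $g$ generate up to 20. An amount $x\in[-3,3]$ leaves the network at $u$, and an amount $x'\in[-3,3]$ enters at $d$.

**Lemma 6.** The zigzag network has three feasible sets $E'$, namely $\{[aw]\}$, $\emptyset$ and $\{[va]\}$. Their feasible pairs $(x,x')$ form, in this order, the three segments of the polygonal path
$$(-3,3),\quad(1,-3),\quad(-1,3),\quad(3,-3).$$
The pair $(x,x')$ determines the dispatch.

*Proof.* The lines at $l$ and $l'$ are congested. So $\theta_w-\theta_u=-4$ and $\theta_c-\theta_d=2$. Put $y=p_{cv}$. Conservation gives
$$p_{vu}=x+4,\quad p_{va}=y-x-4,\quad p_{aw}=y-x-6,\quad p_{gc}=y+3,\quad p_{gd}=6-x'.$$
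Thus $[uv]$ and $[gd]$ are closed, and at most one of $[va]$ and $[aw]$ is open.

If $[aw]$ is open, then $y=x+6$. If $[va]$ is open, then $y=x+4$. If both are closed, summing angle differences from $u$ to $w$ gives $y-2x-9=-4$, that is, $y=2x+5$.

In each case $y\ge-1$, so $[gc]$ is closed. The second cycle then gives $(y+3)/2-(6-x')/3=2$. Hence $y=5-2x'/3\in[3,7]$, and $[cv]$ is closed. Substituting for $y$ gives the three segments. On them $w$ generates $11+x-y\in[5,7]$ and $g$ generates $y+9-x'\in[9,19]$, and all capacities hold. ∎

**Theorem 2.** For every $n$ there is a cactus with $9n+2$ buses, maximum degree at most 3 and integer data at most 20, with two states between which the fewest switchings in a transition is exactly $3^n-1$.

*Proof.* Take $n$ zigzag networks, and two more buses $d_0$ and $u_{n+1}$ with $\overline L=\overline G=3$. Add the lines $[u_{j+1}d_j]_3^1$ for $0\le j\le n$, and let $x_j$ be the flow from $u_{j+1}$ to $d_j$. Keeping these bridges closed throughout a transition preserves feasibility and adds no switchings, so we assume that they stay closed.

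By Lemma 6, each of the values $x_0=-3$ and $x_0=3$ determines the whole state. Let $T_n$ be the fewest switchings between these two states, so $T_0=0$.

The first zigzag must pass both corners of its path. This costs two switchings, and makes $x_1$ travel three times between $-3$ and $3$. So $T_n\ge2+3T_{n-1}$. Conversely, on each segment $x_0$ is an affine function of $x_1\in[-3,3]$, so the first zigzag can follow any motion of $x_1$ by redispatch. Hence $T_n=2+3T_{n-1}=3^n-1$. ∎

## 5 N-level Tree Networks

This section shows that REACH is PSPACE-complete on the simplest level trees. A *fan* consists of a path, the *rim*, and a hub joined to every rim bus by a *spoke*. With the only generator at the hub and a load at every rim bus, it is a 1-level tree network in the sense of [LGV14], and so an $n$-level tree network for every $n\ge1$.

Cardinal et al. [CDE+18] showed that connecting two 0/1 solutions of a constant number of linear inequalities, one bit at a time, is PSPACE-complete. Our reduction is in that spirit. It needs its own construction, because we only realise inequalities of the following shape.

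**Definition 5.** Let $\xi_1,\dots,\xi_m$ be 0/1 variables, each with a *position* in $\{0,\dots,n-1\}$ and a nonzero integer *weight* $\omega_i$. Let $t_j$ be the sum of $\omega_i\xi_i$ over the variables at position $j$, and put
$$U_j=\sum_k2^{-|k-j|}t_k,\qquad D_j=2(U_j-U_{j+1})=\sum_{k\le j}2^{k-j}t_k-\sum_{k>j}2^{j+1-k}t_k .$$
A *fan system* is a set of inequalities $\Phi\le c$. The forms $\Phi$ are distinct, and each is some $U_j$ with $0<j<n$ or some $\pm D_j$ with $0\le j<n$. We require $|\Phi(\xi)-c|\ge1/4$ for all $\xi\in\{0,1\}^m$. Two solutions are *connected* if single bit changes lead from one to the other through solutions.

**Lemma 7.** Connectivity of two solutions of a fan system reduces in polynomial time to REACH on fans with the only generator at the hub and a fixed positive demand at every rim bus.

*Proof.* Put $W=n+\sum_i|\omega_i|+\max|c|$ and $\varepsilon=1/(1000W^2)$.

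*The network.* The rim contains *main buses* $v_0,\dots,v_n$. Their spokes have susceptance 1, except at $v_0$ and $v_n$, where it is 2. Between $v_j$ and $v_{j+1}$ lies a *midpoint* $m_j$. It is joined to $v_{j+1}$ by a line of resistance $1/4$, and to $v_j$ by a path of total resistance $1/4$. The inner buses of this path are *taps*, one for each variable at position $j$, all within resistance $\varepsilon$ of $v_j$. The rim and the main spokes form the *backbone*.

Define nominal flows $p^0$ and angles $\theta^0$ on the backbone as follows. The hub has angle 0 and $v_0$ has angle 4. One unit flows from $v_{j+1}$ to $m_j$. The flows along the path from $v_j$ to $m_j$ are strictly decreasing numbers in $[1,2]$. Then every rim angle is at least 4. So a main bus receives at least 4 and passes on at most 3. Fix the demands so that conservation holds; they are all positive. The generation bound at the hub is their sum.

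The spoke at the tap of $\xi_i$ gets susceptance $\varepsilon|\omega_i|/\theta^0$, and the spoke at a midpoint gets $\varepsilon^2/\theta^0$. Here $\theta^0$ is the nominal angle of the rim bus concerned. Let $\xi_i^0$ be 1 if $\omega_i>0$ and 0 otherwise. An open tap spoke encodes $\xi_i=\xi_i^0$, and a closed one encodes the other value.

Each form has a *sensor line*. For $U_j$ it is the spoke of $v_j$, for $D_j$ the line entering $m_j$ from $v_{j+1}$, and for $-D_j$ the other rim line entering $m_j$. Each has susceptance at most 8, and we orient it along its nominal flow. For an inequality $\Phi\le c$ of the system, the sensor gets capacity
$$p^0+\varepsilon\,(c-\Phi(\xi^0))/3 .$$
Every other line gets capacity $|p^0|+2\varepsilon W$, where $p^0=0$ outside the backbone.

*The backbone is closed in every state.* There are at most $3W$ spokes, and each has capacity at most $2\varepsilon W$ above its nominal flow. So any set of spokes carries at most $6\varepsilon W^2<1$ more than nominal. The total over all spokes is fixed, so it also carries at most this much less. The flow on a rim line is the spoke flow to its left minus the demand to its left. Hence every backbone flow differs by less than 1 from a nominal value of modulus at least 1, and is nonzero.

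*The flows.* Let the backbone be closed and the other spokes be arbitrary, with the hub at angle 0. All angles are nonnegative, because the demands are positive. So the closed tap and midpoint spokes act on the backbone as supplies, and $\theta\le\theta^0$. A tap spoke therefore supplies at most $\varepsilon|\omega_i|$, and a midpoint spoke at most $\varepsilon^2$. The total is at most $\varepsilon W$. Thus all flows are within $\varepsilon W$ of nominal, and all angles are within $2\varepsilon W$. Only a sensor of one of the inequalities can be overloaded.

We approximate the sensor flows in three steps.

1. Drop the midpoint supplies. The error is at most $\varepsilon^2W$.
2. Replace the supply of each closed tap spoke by $\varepsilon|\omega_i|$. The error is at most $\varepsilon^2W^2/2$.
3. Move each tap supply to the main bus of its position. The error is at most $8\varepsilon^2W$.

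The total error is at most $10\varepsilon^2W^2=\varepsilon/100$. What remains is an extra demand $\varepsilon(t_j(\xi)-t_j(\xi^0))$ at each $v_j$.

Consecutive main buses are joined by an effective susceptance of 2. The grounded Laplacian on the main buses is therefore tridiagonal, with diagonal $(4,5,\dots,5,4)$ and off-diagonal entries $-2$. Its inverse has entries $2^{-|k-j|}/3$, as multiplication confirms. So extra demands $t$ raise the angle of $v_j$ by $U_j/3$, and the flow from $v_{j+1}$ towards $v_j$ by $D_j/3$. The sensor of $\Phi$ thus carries
$$p^0+\varepsilon\,(\Phi(\xi)-\Phi(\xi^0))/3\ \pm\ \varepsilon/100 .$$
Since $|\Phi(\xi)-c|\ge1/4$, it is within its capacity if and only if $\Phi(\xi)\le c$.

So the states are exactly the solutions $\xi$, with the midpoint spokes set arbitrarily. The dispatch is constant, and switching a tap spoke changes one bit. ∎

**Theorem 3.** REACH is PSPACE-complete on 1-level tree networks with fixed demands.

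*Proof.* By Lemmas 1 and 7 it suffices to show that connectivity in fan systems is PSPACE-hard. We reduce from the following PSPACE-complete problem [GKMP09]: given a 3-CNF formula and two satisfying assignments $s$ and $s'$, decide whether single bit changes connect them through satisfying assignments.

*One equation.* Take 0/1 vectors $u,v$ and fresh 0/1 slack variables $w$. For each clause, once on $u$ and once on $v$, write $\ell_1+\ell_2+\ell_3+w'+w''=3$, where the $\ell_i$ are its literals. Add the equations
$$u_i-v_i=w_i^+-w_i^-\ \text{ for all } i,\qquad w_0+\sum_i(w_i^++w_i^-)=1 .$$
Summing all equations with the powers of a large base as multipliers gives one equivalent equation
$$\alpha\cdot u+\beta\cdot v+\gamma\cdot w=T\tag{1}$$
with nonzero integer coefficients. A pair $(u,v)$ extends to a solution exactly if $u$ and $v$ both satisfy the formula and differ in at most one bit.

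Call two solutions of (1) *linked* if they have the same $u$ or the same $v$. Fix solutions extending $(s,s)$ and $(s',s')$. A chain of links joins them if and only if $s$ and $s'$ are connected.

*The fan system.* Add vectors $u',v'$ and control bits $x,y,z$. Put
$$A=\alpha\cdot u,\quad A'=\alpha\cdot u',\quad B=\beta\cdot v,\quad B'=\beta\cdot v',\quad C=\gamma\cdot w .$$
Let $M=100(\|\alpha\|_1+\|\beta\|_1+\|\gamma\|_1+|T|)$, and let $\sigma=2^K$ be the least power of two with $\sigma\ge M$. Shift the indices $0,\dots,n$ so that they run from $-K-3$ to $K+3$, and place the variables as follows.

| $j$ | $-K-2$ | $-K-1$ | $-K$ | $0$ | $K$ | $K+1$ | $K+2$ |
|---|---|---|---|---|---|---|---|
| $t_j$ | $4\sigma Mx$ | $-2\sigma A'$ | $4\sigma A$ | $3C+3Mz$ | $-2\sigma B$ | $\sigma B'$ | $4\sigma My$ |

Define
$$e=\frac{1}{4\sigma^2}\sum_{k\ge0}2^{-k}t_k,\qquad e'=\frac1{2\sigma^2}\sum_{k\le0}2^kt_k,\qquad\Delta=4A-A'+4B-B'+3C-3T .$$
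Both sums have modulus at most $5M$, so $|e|,|e'|<1/4$. Also $|\Delta|\le M/10$. We impose the seven inequalities below; the equalities follow from Definition 5.
$$\begin{aligned}
-D_{-K-2}&=2\sigma\,(A-A'+e-2Mx)&&\le\sigma,\\
D_{-K-3}&=\sigma\,(A'-A-e-4Mx)&&\le\sigma/2,\\
D_{K+1}&=\sigma\,(B'-B+e'-4My)&&\le\sigma/2,\\
-D_{K+2}&=\tfrac\sigma2\,(B-B'-e'-8My)&&\le\sigma/4,\\
D_0&=3T+\Delta+M(x-2y+3z)&&\le3T+3M+\tfrac12,\\
-D_0&=-3T-\Delta-M(x-2y+3z)&&\le-3T+\tfrac12,\\
U_0&=M(x+y+3z)+4A-A'-2B+\tfrac12B'+3C&&\le\tfrac92M .
\end{aligned}$$
By integrality and the bounds above, each has the required margin of $1/4$.

The first two say that $x=0$ implies $A=A'$. The next two say that $y=0$ implies $B=B'$. The last three allow exactly the following.

| $(x,y,z)$ | $(1,0,0)$ | $(0,0,0)$ | $(0,0,1)$ | $(0,1,1)$ |
|---|---|---|---|---|
| condition on $\Delta$ | none | $\Delta\ge0$ | $\Delta\le0$ | none |

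Represent a solution of (1) by setting $u'=u$, $v'=v$ and $x=y=0$. Then $\Delta=0$, so $z$ can be changed freely. The instance asks whether the representatives of the two fixed solutions, with $z=0$, are connected.

*Case 1: a chain of links gives a connection.* To pass between two solutions with the same $v$, set $z=0$ and then $x=1$. Change $u,u',w$ bit by bit to their new values, and reset $x=0$. For two solutions with the same $u$, use $z=1$ and $y=1$ in the same way.

*Case 2: a connection gives a chain of links.* When $z$ changes, we have $x=y=0$ and $\Delta=0$. Then $A=A'$ and $B=B'$, so (1) holds. While $z=0$ we have $y=0$, and changing a bit of $v$ would violate $B=B'$. So $v$ is constant during that time. Likewise $u$ is constant while $z=1$. The solutions of (1) at the start, at the changes of $z$ and at the end therefore form a chain of links. ∎

## 6 Planar Networks

The hub of a fan has large degree, but the hardness does not depend on this. A *ladder* is a $2\times k$ grid. It is planar and has maximum degree at most 3.

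**Corollary 1.** REACH is PSPACE-complete on ladders with one generator and fixed demands.

*Proof.* Let the fan of Lemma 7 have $k$ spokes, total demand $\Lambda$ and largest susceptance $b_{\max}$. Replace the hub by a path with one bus per spoke, in rim order, and put the generator at its first bus. The new lines get capacity $2\Lambda$ and susceptance $b^*$.

As before, every set of spokes carries within less than 1 of its nominal flow. So the backbone is closed in every state. The new path is closed too, since each of its lines feeds a set of spokes that includes the spoke of $v_n$.

The angles on the new path are within $k\Lambda/b^*$ of the angle at the generator. By the maximum principle, the flows on the old lines differ from those in the fan by at most $2b_{\max}k\Lambda/b^*$. With the backbone closed, every flow in the fan differs in modulus from its capacity by more than $\varepsilon/20$. So $b^*=40\,b_{\max}k\Lambda/\varepsilon$ preserves the states and the switchings. ∎

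## 7 Minor-Closed Classes

This section shows that, unless P = NP, Theorem 1 extends to no further minor-closed class. The *$k$-necklace* is a chain of $k$ triangles $h_{i-1}m_ih_i$, with one more vertex adjacent to $h_0$ and $h_k$. The next lemma is a Ramsey-type argument of a standard kind.

**Lemma 8.** A minor-closed class of unbounded block rank contains all fans, all graphs $K_{2,k}$, or all necklaces.

*Proof.* Each of the three families is a chain under taking minors. So fix $k\ge3$. It suffices to show that a 2-connected graph $G$ of large enough cycle rank has a fan with $k$ spokes, $K_{2,k}$ or the $k$-necklace as a minor.

Suppose a vertex $v$ has degree at least $k^2$. Take a minimal tree in $G-v$ containing the neighbours of $v$. If it has at least $k$ leaves, contracting its inner vertices gives $K_{2,k}$. Otherwise fewer than $k$ paths cover it. One of them contains $k$ neighbours of $v$, which gives the fan.

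So let all degrees be below $k^2$. The cycle rank is $1+\frac12\sum_v(\deg v-2)$, so there are many *branch vertices*, that is, vertices of degree at least 3. Suppressing the other vertices leaves a large 2-connected graph of bounded degree, which has a long path. A 2-connected graph with a path of length $\ell$ has a cycle of length at least $\sqrt\ell$ [Dir52]. Hence $G$ has a cycle $Z$ through many branch vertices.

By 2-connectivity, each of them is an end of an *ear*: a chord of $Z$, or a path between distinct vertices of $Z$ through one component of $G-Z$. If a component of $G-Z$ has $k$ neighbours on $Z$, contracting it gives the fan. Otherwise each chosen ear meets a number of others that is bounded in terms of $k$, so we can select $k^2$ disjoint ears.

Delete one edge of $Z$. The ears span intervals of the remaining path, with distinct endpoints. Either $k$ of these intervals share an edge, or $k+1$ are pairwise disjoint. In the first case, contracting the part of the path on one side of that edge gives the fan. In the second case, each ear and its interval contract to a triangle, and $Z$ joins these triangles in a ring. This gives the $k$-necklace. ∎

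**Theorem 4.** Let $\mathcal G$ be a minor-closed class of graphs. If its block rank is bounded, then REACH on $\mathcal G$ is polynomial. Otherwise it is NP-hard, even with one generator and fixed demands.

*Proof.* By Theorem 1, Lemma 8 and the hardness for fans shown in Theorem 3, it remains to treat the graphs $K_{2,k}$ and the necklaces.

We reduce from *subset sum reconfiguration*, which is NP-hard [ID14]. Its input consists of positive integers $a_1,\dots,a_k$, bounds $\lambda\le\mu$, and two subsets with sums in $[\lambda,\mu]$. It asks whether adding or removing one item at a time leads from one subset to the other, with all sums in $[\lambda,\mu]$. We may assume $\lambda>0$, since otherwise the answer is yes.

Take a generator $g$ with bound 1, a load $l$ with fixed demand 1, and a bus $h$. For $0<R_1\le R_2$, add the lines
$$[hl]^1_{1/(R_1+2)}\qquad\text{and}\qquad[gl]^1_{1-1/(R_2+2)} .$$
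Join $g$ to $h$ by a subnetwork whose lines have capacity 1. Both lines at $l$ have capacity below 1, so both are closed in every state. If the closed part of the subnetwork has effective resistance $R$, then $[hl]$ carries $1/(R+2)$. So we have a state exactly if $R_1\le R\le R_2$.

*Case 1: $K_{2,k+1}$.* Use $k$ parallel paths, where the $i$-th has two lines of susceptance $2a_i$. Item $i$ is chosen if both are closed. Then $1/R$ is the chosen sum. Take $R_1=1/\mu$ and $R_2=1/\lambda$.

*Case 2: necklaces.* Use a chain of $k$ triangles, where both routes through the $i$-th have resistance $2a_i$. In a state at least one of the two routes is intact. Item $i$ is chosen if exactly one is. Then $R$ is $\sum_ia_i$ plus the chosen sum. Take $R_1=\sum_ia_i+\lambda$ and $R_2=\sum_ia_i+\mu$.

In both cases a switching changes the chosen set by at most one item. Conversely, designate one line per item, keep all other lines closed, and encode the two given subsets in this way. Then every admissible addition or removal is a single switching. So the two instances have the same answer. ∎
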